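# Transelliptical Component Analysis: An Elementary Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Han and Liu's $s\sqrt{\log d/n}$ error bound for Transelliptical Component Analysis (TCA). The proof keeps the original constant and confidence level, and it allows singular latent correlation matrices, infinite moments and distributions without densities. Rotation invariance shows that a pair of observations is discordant with probability equal to an angle divided by $\pi$. One application of the arithmetic–geometric mean inequality passes from one pair to the whole sample, and one application of the Cauchy–Schwarz inequality passes to the eigenvector. No structure theorem for elliptical distributions and no concentration theorem is assumed. Feature selection consistency follows under a slightly weaker signal condition.

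## 1 Introduction

Let $x_1,\ldots,x_n\in\mathbb R^d$ be independent copies of a random vector that becomes elliptical after unknown increasing transformations of its coordinates. Suppose that its latent correlation matrix $\Sigma^0$ has eigenvalues $\lambda_1>\lambda_2\ge\cdots\ge\lambda_d$, and that the leading eigenvector $\theta_1$ has $s$ nonzero entries. TCA, introduced by Han and Liu [6] (see also [7]), estimates $\theta_1$ by the $s$-sparse leading eigenvector $\widetilde\theta_1^*$ of a matrix built from Kendall's tau. The main result of [6], its Theorem 4.2, is

$$\mathbb P\left(|\sin\angle(\widetilde\theta_1^*,\theta_1)|\le\frac{6\pi}{\lambda_1-\lambda_2}\cdot s\sqrt{\frac{\log d}{n}}\right)\ge 1-d^{-5/2}.\tag{1.1}$$

The argument outlined in [6] has three steps: identify the population Kendall's tau, show that the sample version concentrates, and transfer the error to the eigenvector. The shortest complete proof we know from the literature relies on a general theory for each of the first two. We keep the outline and replace each of those theories by a computation of a few lines.

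Firstly, one needs the identity $\Sigma^0_{jk}=\sin(\pi\tau_{jk}/2)$, which appears in [2, 10, 12]. Without densities, the usual route shows that the difference of two independent copies of an elliptical vector is again elliptical. This uses characteristic functions and their equivalence with the stochastic representation [3]. One then checks that the new generating variable has no atom at zero, reduces to a bivariate margin or to a Gaussian vector, and evaluates a quadrant probability. [1] give a compact version of the Gaussian reduction for nonsingular $\Sigma^0$. We instead subtract the two copies *before* applying the linear map. The difference is then visibly rotation invariant, and all that remains is to measure two arcs of a circle. This last computation is the classical one behind Sheppard's formula [16] and the random hyperplane lemma of [5].

Secondly, [6] and [13] obtain concentration from Hoeffding's inequality for U-statistics [9]. Its proof represents the statistic as an average, over $n!$ permutations, of means of $\lfloor n/2\rfloor$ independent terms. The alternatives are the martingale method of [14] and the generalized Hölder inequality of [4]. We group the pairs $(i,i')$ by $i+i'$ modulo $n$ and apply the arithmetic–geometric mean inequality once. Splitting a dependent sum into classes of independent terms is an idea of [9, 11], the use of a geometric mean is close to [15], and the grouping is the familiar round-robin schedule. Because we normalize each factor to have mean at most one, no class has to be counted and the parity of $n$ plays no role.

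Thirdly, the transfer to the eigenvector is the argument of Vu and Lei [17]. We claim no new idea in this step, and write it in coordinates as one chain of inequalities.

The whole proof of (1.1) consists of the proofs of Theorems 3.1, 4.1 and 4.2 below. None of them uses a cited result.

## 2 Background

We first fix notation. Throughout, $n,d\ge2$. For a vector $v$, $\mathrm{supp}(v)$ is the set of indices of its nonzero entries and $\|v\|_0$ is the size of that set. For a matrix $M$, $\|M\|_{\max}:=\max_{j,k}|M_{jk}|$. The unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$, and $|\sin\angle(v,w)|:=\sqrt{1-(v^Tw)^2}$ for $v,w\in\mathbb S^{d-1}$.

### 2.1 Transelliptical Distributions

**Definition 2.1.** Let $\Sigma^0=AA^T$ have unit diagonal and rank $q$, where $A\in\mathbb R^{d\times q}$. Let $U$ be uniform on $\mathbb S^{q-1}$, let $\xi\ge0$ be independent of $U$, and suppose that each coordinate of $\xi AU$ has a continuous distribution function. We write $X\sim TE_d(\Sigma^0,\xi;f_1,\ldots,f_d)$ if $f_1,\ldots,f_d$ are strictly increasing and

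$$f(X):=(f_1(X_1),\ldots,f_d(X_d))^T\overset{d}{=}\xi AU.$$

The definition in [6] says "strictly monotone", while its authors' later paper [8] says "strictly increasing". Remark 4.2 treats arbitrary strictly monotone transformations and shows why (1.1) has to be read with the later convention.

## 3 The TCA Procedure

This section computes the law of the concordance sign of one pair of observations and then recalls the estimator.

### 3.1 Rank-based Association of One Pair

Let $\widetilde X$ be an independent copy of $X$, and put

$$h_{jk}(x,y):=\mathrm{sign}\big((x_j-y_j)(x_k-y_k)\big),\qquad \tau_{jk}:=\mathbb E\,h_{jk}(X,\widetilde X).$$

**Theorem 3.1.** *Let $X\sim TE_d(\Sigma^0,\xi;f_1,\ldots,f_d)$ and $\alpha:=\arccos\Sigma^0_{jk}$. Then $h_{jk}(X,\widetilde X)$ equals $-1$ with probability $\alpha/\pi$ and $+1$ with probability $1-\alpha/\pi$. Consequently $\tau_{jk}=1-2\alpha/\pi$ and*

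$$\Sigma^0_{jk}=\cos\alpha=\sin\Big(\frac\pi2\tau_{jk}\Big).\tag{3.1}$$

*Proof.* The rows $a_j,a_k$ of $A$ are unit vectors at angle $\alpha$. Let $W:=\xi U-\widetilde\xi\widetilde U$ be the difference of two independent copies of $\xi U$. Both terms have rotation invariant laws, hence so does $W$. Since $f(X)-f(\widetilde X)\overset d=AW$ and the transformations preserve order,

$$h_{jk}(X,\widetilde X)\overset d=\mathrm{sign}\big(\langle a_j,W\rangle\langle a_k,W\rangle\big).$$

Each inner product is a difference of two independent continuous variables, so it is almost surely nonzero. This settles the case $a_k=\pm a_j$.

Otherwise, project $W$ onto the plane spanned by $a_j$ and $a_k$. The projection is almost surely nonzero and its law is invariant under rotations of the plane. Its polar angle $\varphi$, measured from $a_j$ towards $a_k$, is therefore uniform modulo $2\pi$. The sign above is that of $\cos\varphi\,\cos(\varphi-\alpha)$. It is negative exactly on the two arcs $(\pm\frac\pi2,\pm\frac\pi2+\alpha)$, whose total length is $2\alpha$. $\square$

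### 3.2 Model and Estimator

Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $\Sigma^0$, and let $\theta_1$ be a unit eigenvector for $\lambda_1$. We assume $\lambda_1>\lambda_2$, since (1.1) is vacuous otherwise. The model of [6] is

$$\mathcal M_d(\Sigma^0,\xi,s;f):\qquad X\sim TE_d(\Sigma^0,\xi;f_1,\ldots,f_d),\quad\|\theta_1\|_0=s.$$

From independent copies $x_1,\ldots,x_n$ of $X$, form the matrix $\widehat R$ with $\widehat R_{jj}:=1$ and, for $j\ne k$,

$$\widehat R_{jk}:=\sin\Big(\frac\pi2\widehat\tau_{jk}\Big),\qquad \widehat\tau_{jk}:=\frac{2}{n(n-1)}\sum_{i<i'}h_{jk}(x_i,x_{i'}).$$

The TCA estimator is any solution

$$\widetilde\theta_1^*\in\arg\max\big\{v^T\widehat Rv:\ v\in\mathbb S^{d-1},\ \|v\|_0\le s\big\}.\tag{3.2}$$

## 4 Theoretical Properties

We bound the entrywise error of $\widehat R$ at every confidence level, and then deduce the bound for $\widetilde\theta_1^*$.

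### 4.1 Correlation Matrix Estimation

**Theorem 4.1.** *Let $x_1,\ldots,x_n$ be independent copies of $X\sim TE_d(\Sigma^0,\xi;f_1,\ldots,f_d)$, and let $t>0$. With probability at least $1-d^2e^{-(n-1)t^2/4}$,*

$$\|\widehat R-\Sigma^0\|_{\max}\le\frac{\pi t}{2}.\tag{4.1}$$

*Proof.* Fix $j<k$, drop these subscripts, and let $\psi(u):=\log\mathbb E\,e^{uh(X,\widetilde X)}$. Then $\psi(0)=0$ and $\psi'(0)=\tau$. Since $h^2=1$ almost surely, $\psi''=1-(\psi')^2\le1$. Hence $\psi(u)\le u\tau+u^2/2$, which is the two-point case of Hoeffding's lemma. So for either choice $u=\pm t$, each of the variables

$$g_{ii'}:=\exp\big\{u\,(h(x_i,x_{i'})-\tau)-t^2/2\big\},\qquad i<i',$$

has mean at most one.

For $r=1,\ldots,n$, let $G_r$ be the product of the $g_{ii'}$ with $i+i'\equiv r\pmod n$, an empty product being $1$. Given $r$, each index determines its partner, so these pairs are disjoint. The factors of $G_r$ are thus independent, and $\mathbb EG_r\le1$. By the arithmetic–geometric mean inequality,

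$$\exp\Big\{\frac{n-1}{2}\Big(u(\widehat\tau-\tau)-\frac{t^2}{2}\Big)\Big\}=(G_1\cdots G_n)^{1/n}\le\frac{G_1+\cdots+G_n}{n}.$$

The right side has mean at most one, so Markov's inequality gives

$$\mathbb P\big(u(\widehat\tau-\tau)>t^2\big)\le e^{-(n-1)t^2/4}.$$

There are fewer than $d^2$ choices of $j<k$ and $u=\pm t$. Outside the corresponding events, $|\widehat\tau_{jk}-\tau_{jk}|\le t$ for all $j\ne k$. Now (4.1) follows from (3.1), because the sine is 1-Lipschitz and both matrices have unit diagonal. $\square$

### 4.2 Leading Eigenvector Estimation

**Theorem 4.2.** *Assume the model $\mathcal M_d(\Sigma^0,\xi,s;f)$, and let $t>0$. With probability at least $1-d^2e^{-(n-1)t^2/4}$, every solution of (3.2) satisfies*

$$|\sin\angle(\widetilde\theta_1^*,\theta_1)|\le\frac{\pi st}{\lambda_1-\lambda_2}.\tag{4.2}$$

*In particular, (1.1) holds.*

*Proof.* Work on the event (4.1). Write $v:=\widetilde\theta_1^*$, $\sigma:=|\sin\angle(v,\theta_1)|$ and $\Delta_{jk}:=v_jv_k-\theta_{1j}\theta_{1k}$. At most $2s^2$ of the $\Delta_{jk}$ are nonzero, and $\sum_{j,k}\Delta_{jk}^2=2-2(v^T\theta_1)^2=2\sigma^2$. Therefore

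$$(\lambda_1-\lambda_2)\sigma^2\ \le\ \theta_1^T\Sigma^0\theta_1-v^T\Sigma^0v\ \le\ \sum_{j,k}(\widehat R_{jk}-\Sigma^0_{jk})\Delta_{jk}\ \le\ \frac{\pi t}{2}\sqrt{2s^2}\sqrt{2\sigma^2}\ =\ \pi st\,\sigma.$$

The first inequality is $v^T\Sigma^0v\le\lambda_1(1-\sigma^2)+\lambda_2\sigma^2$, obtained by expanding $v$ in an eigenbasis. The second adds $v^T\widehat Rv-\theta_1^T\widehat R\theta_1$, which is nonnegative because $\theta_1$ is feasible in (3.2). The third is (4.1) and Cauchy–Schwarz. This proves (4.2).

Finally, take $t=6\sqrt{\log d/n}$. Then (4.2) is the bound in (1.1), and the failure probability is at most $d^{-7+9/n}\le d^{-5/2}$, since $n\ge2$. $\square$

**Corollary 4.1 (Feature Selection).** *In the setting of Theorem 4.2, let $\Theta:=\mathrm{supp}(\theta_1)$ and suppose that*

$$\min_{j\in\Theta}|\theta_{1j}|>\frac{\pi st}{\lambda_1-\lambda_2}.$$

*Then $\mathrm{supp}(\widetilde\theta_1^*)=\Theta$ with probability at least $1-d^2e^{-(n-1)t^2/4}$.*

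*Proof.* Suppose that (4.2) holds and that $v:=\widetilde\theta_1^*$ vanishes at some $j\in\Theta$. Cauchy–Schwarz on the other coordinates gives $(v^T\theta_1)^2\le1-\theta_{1j}^2$. Hence $|\sin\angle(v,\theta_1)|\ge|\theta_{1j}|$, a contradiction. Thus $\Theta\subseteq\mathrm{supp}(v)$, and equality follows from $\|v\|_0\le s=|\Theta|$. $\square$

With $t=6\sqrt{\log d/n}$ this contains Corollary 4.1 of [6], whose signal threshold is larger by a factor of $\sqrt2$.

**Remark 4.1.** For $n>2$ the failure probability $d^{-7+9/n}$ is smaller than the one stated in [6]. Hoeffding's inequality for U-statistics gives the same improvement, so the contribution of Theorem 4.1 is its shorter derivation.

**Remark 4.2.** Suppose that the $f_j$ are only strictly monotone. Let $D$ be the diagonal matrix with $D_{jj}=1$ if $f_j$ increases and $D_{jj}=-1$ if it decreases. Then $X$ satisfies Definition 2.1 with transformations $D_{jj}f_j$ and latent matrix $D\Sigma^0D$. This matrix has the same eigenvalues as $\Sigma^0$, and its leading eigenvector is $D\theta_1$. So Theorem 4.2 holds with $D\theta_1$ in place of $\theta_1$, and Corollary 4.1 holds unchanged. When all the $f_j$ have the same direction, Theorem 4.2 is also unchanged.

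For mixed directions, no estimator can dispense with $D$. Take $d=s=2$, and let $X$ be standard bivariate Gaussian with correlation $1/2$. The representations $(X_1,X_2)$ and $(X_1,-X_2)$ both have eigengap $1$, and their leading eigenvectors are $(1,1)^T/\sqrt2$ and $(1,-1)^T/\sqrt2$. The squared sines of the angles from any unit vector to these two vectors sum to one. If (1.1) applied to both representations, both sines would be at most $12\pi\sqrt{\log 2/n}$ with probability at least $1-2\cdot2^{-5/2}>0$. This is impossible for large $n$.

## References

[1] R.F. Barber and M. Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *The Annals of Statistics*, 46(6B):3422–3450, 2018.

[2] H.B. Fang, K.T. Fang, and S. Kotz. The meta-elliptical distributions with given marginals. *Journal of Multivariate Analysis*, 82(1):1–16, 2002.

[3] K.T. Fang, S. Kotz, and K.W. Ng. *Symmetric Multivariate and Related Distributions*. Chapman & Hall, 1990.

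[4] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *The Annals of Probability*, 20(4):1893–1901, 1992.

[5] M.X. Goemans and D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

[6] F. Han and H. Liu. Transelliptical component analysis. *Advances in Neural Information Processing Systems*, 25, 2012.

[7] F. Han and H. Liu. Scale-invariant sparse PCA on high-dimensional meta-elliptical data. *Journal of the American Statistical Association*, 109:275–287, 2014.

[8] F. Han and H. Liu. Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli*, 23(1):23–57, 2017.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

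[10] H. Hult and F. Lindskog. Multivariate extremes, aggregation and dependence in elliptical distributions. *Advances in Applied Probability*, 34(3):587–608, 2002.

[11] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24:234–248, 2004.

[12] F. Lindskog, A. McNeil, and U. Schmock. Kendall's tau for elliptical distributions. In *Credit Risk: Measurement, Evaluation and Management*, pages 149–156. Physica-Verlag, 2003.

[13] H. Liu, F. Han, M. Yuan, J. Lafferty, and L. Wasserman. High-dimensional semiparametric Gaussian copula graphical models. *The Annals of Statistics*, 40(4):2293–2326, 2012.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[15] C. Pelekis, J. Ramon, and Y. Wang. Hölder-type inequalities and their applications to concentration and correlation bounds. *arXiv:1511.07204*, 2015.

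[16] W.F. Sheppard. On the application of the theory of error to cases of normal distribution and normal correlation. *Philosophical Transactions of the Royal Society A*, 192:101–167, 1899.

[17] V.Q. Vu and J. Lei. Minimax rates of estimation for sparse PCA in high dimensions. In *Proceedings of AISTATS*, 2012. arXiv:1202.0786.
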